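# The Cost of Removing Linear Branches from Continuous Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods of non-smooth automatic differentiation require a straight-line composition of smooth operations and small primitives such as max, whereas continuous functions are often coded with nested if–else statements. We study the cost of an exact conversion when the branch conditions are linear. For every analytic function $\varphi$ that is not rational, we give a continuous function of two variables that a short loop evaluates with $k+2$ linear branches, $O(k)$ arithmetic operations, and two calls to $\varphi$. Any composition of continuous piecewise smooth primitives with boundedly many arguments and pieces needs $\Omega(2^k/k)$ primitives to represent it. If $\varphi$ is transcendental, then $\Omega(2^k)$ are needed, even when all locally Lipschitz semialgebraic operations defined over $\mathbb Q$ are free. For rational pieces, we prove an exponential bound against programs built from $1,+,-,\times,/$, and ReLU, assuming the Shub–Smale $\tau$-conjecture. In the other direction, linear branches with integer coefficients can be removed at polynomial cost when the pieces are integer polynomials given as formulas or matrix products, even if there are exponentially many pieces. For pieces given as integer arithmetic circuits of polynomial formal degree, quasi-polynomial cost suffices.

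**Keywords:** automatic differentiation; linear branches; ReLU networks; splines; lower bounds

**MSC:** 68Q17; 68Q25; 49J52

## 1. Introduction

Automatic differentiation applies the chain rule to the primitive operations of a program. In the non-smooth case, these primitives are usually taken from a small library of continuous functions. Piecewise linearization uses smooth functions and the absolute value [3], and the methods in [2,4,5] are typically applied to libraries of piecewise smooth functions with few pieces.

Many continuous functions are not coded in this way. Interpolation locates a cell by binary search, and the greedy algorithm sorts its input. The intermediate values of such code jump, and only the final result is continuous. Park [1] showed how to compute an element of the Clarke subdifferential for continuous primitives with analytic pieces and arbitrarily nested *linear branches*. His correctness theorem allows any branch depth, and he deduces a dimension-independent overhead when arities and branch depths are bounded.

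This raises a basic question: do deeply nested linear branches add computational power, or can they always be compiled into a small library? For linear pieces, recent work gives strong results in favor of compilation [8]. For polynomial pieces, a max–min representation always exists [10], but the known formula is indexed by pairs of cells, and a short program can have exponentially many cells.

In this work, we show that the answer depends on the operations that the branches control.

- **Non-rational operations.** Arithmetic together with *any* non-rational analytic function, such as exp, log, tanh, or the square root, gives an exponential separation (Theorem 1). The bound is unconditional. It holds against all continuous piecewise smooth primitives with boundedly many arguments and pieces, even if they are chosen for the given function. Two familiar convex functions are hard in the same way (Corollary 1).
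- **Division.** Rational pieces give an exponential separation from arithmetic ReLU programs with division, provided that the $\tau$-conjecture holds (Theorem 2).
- **Addition and multiplication.** With integer coefficients, linear branches can be removed at polynomial cost for pieces given as matrix products (Theorem 3), and at quasi-polynomial cost for circuits of polynomial formal degree (Corollary 2).

Thus, algorithms that work directly on branches, such as that of [1], cannot in general be replaced by an exact conversion to a small library. All our lower bounds concern exact representation. They do not rule out small approximate representations.

### Related Works

**Branch-free computation:** Hertrich and Sering [6] and Hertrich and Loho [7] asked whether some efficiently computable continuous piecewise linear function needs superpolynomial ReLU networks. The preprint [8] derives small $(\max,+,-)$ circuits from efficient optimization, including for weighted matching. The degree-one case of Theorem 3 overlaps with that work, and our claim of novelty concerns nonlinear pieces. For those, Theorem 3 is a circuit-size counterpart of the Pierce–Birkhoff theorem for splines by Lai and Lim [10]. Exponential network lower bounds are known for certain matroids [9]. Our bounds concern functions with short, fast code and allow arbitrary smooth gates.

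**Sources of the techniques:** We use the dimension count of Shoup and Smolensky [11] and a transcendence degree argument of the kind applied to polygons in [12]. Our upper bound uses the decomposition of Frank and Tardos [13]. Taking a median of unreliable bit extractions appears, for approximation, in [14]. The agreement of pieces along a subspace of ties (Lemma 7) adapts an idea from Lemma 8 of [1].

## 2. Problem Setup

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and $\mathrm{ReLU}(x)=\max\{x,0\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The one-sided directional derivative of $f$ at $w$ along $\delta$ is $f'(w;\delta)$.

### 2.2. Programs

Following [1], a *program* $P$ sets $(v_1,\dots,v_n)=w$, computes $v_i=F_i(v_{pa(i)})$ for $i=n+1,\dots,n+m$, and returns $v_{n+m}$. Here, $pa(i)$ lists $d_i\ge1$ earlier indices.

Each primitive $F_i$ is continuous on an open subset of $\mathbb R^{d_i}$. This domain is partitioned into finitely many sets $\mathcal X_{i,p}$, $p\in\Gamma_i$. On $\mathcal X_{i,p}$, the primitive equals a *piece* $f_{i,p}$, which is $C^1$ on a neighborhood of the closure of $\mathcal X_{i,p}$ in the domain. The partitions need not be linear, and arbitrary real constants are allowed. The *size* of $P$ is
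$$|P|=\sum_i d_i\,|\Gamma_i|.$$
A program with $m$ primitives of arity at most $d$ and branch depth at most $h$ has size at most $md2^h$.

An *extended program* may also use *free* primitives, which are not counted in $|P|$. A free primitive is any locally Lipschitz function on an open set, of any arity, whose graph is semialgebraic and defined over $\mathbb Q$. Examples are order statistics, the Euclidean norm, eigenvalues of symmetric matrices, and locally Lipschitz solution maps of semidefinite programs. We call the other primitives *charged*.

An *arithmetic ReLU program* uses only the constant $1$ and the operations $+,-,\times$, and ReLU. Its *length* is its number of operations. A program *with division* may also divide by quantities that do not vanish on the domain under consideration.

### 2.3. Primitive Functions with Linear Branches

Let $N=2^k$, let $\gamma_1,\dots,\gamma_{N-1}$ be real numbers, and put $\gamma_0=\gamma_N=0$. Algorithm 1 defines a homogeneous version $I_\gamma$ of linear interpolation. In our applications, the two required entries of $\gamma$ are computed on demand, so no table is stored.

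**Algorithm 1** The interpolation primitive $I_\gamma$

1. **Input:** $(x,y)\in\mathbb R^2$
2. **if** $x\le0$ or $x-Ny>0$ **then return** $0$
3. Set $j=0$
4. **for** $l=k-1,\dots,0$: **if** $x-(j+2^l)y>0$ **then** set $j=j+2^l$
5. **return** $((j+1)y-x)\gamma_j+(x-jy)\gamma_{j+1}$

This primitive has branch depth $k+2$. It satisfies
$$I_\gamma(x,y)=\sum_{j=1}^{N-1}\gamma_j\,\mathrm{ReLU}(y-|x-jy|),\qquad I_\gamma'(0;(j,1))=\gamma_j. \tag{1}$$
In particular, it is continuous and has a program of size $O(2^k)$.

For the upper bound, we need a general notion of short code. A *controller of size $T$* for $F:\mathbb R^n\to\mathbb R$ is a Boolean circuit with at most $T$ gates, counting inputs and outputs, that describes a binary tree of depth at most $T$. Given the path to a node, it reports whether the node is a leaf. At an internal node, it outputs $a\in\mathbb Z^n$ and $c\in\mathbb Z$, specifying the test $\langle a,x\rangle>c$. At a leaf, it outputs a description of the piece that equals $F$ on the inputs reaching that leaf. Integers are written in binary.

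## 3. Removing Linear Branches

### 3.1. Intuition Behind the Results

Near a point where many pieces meet, a composition of continuous primitives cannot store the result $\beta\in\{0,1\}$ of a test. It can store a product $\beta\mu$, where $\mu$ is small. Its smooth operations then receive almost constant arguments and act, to first order, as fixed linear maps. The tests can choose among these maps, but they cannot send exponentially many different arguments to a nonlinear function. This leads to the lower bounds.

Conversely, $\beta\mu$ suffices to control linear operations on numbers of magnitude $O(\mu)$. A matrix product can be evaluated by such operations if one starts from a small factor. We use continuity to write the target function as a short sum of products that each have such a factor.

### 3.2. Non-Rational Operations

Let $\varphi$ be real analytic on an open interval $J$. For $c\in J$, define
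$$\psi_c(u)=\varphi\Big(c+\frac{u^2}{1+u}\Big)$$
for $u$ near zero.

**Theorem 1.** *Suppose that $\varphi$ is not a rational function. For all but countably many $c\in J$, and all but countably many sufficiently small $t>0$, the following hold for every $k\ge1$ with $\gamma_j=\psi_c(jt/2^k)$, $j\in[2^k-1]$.*

1. *Every program $P$ that agrees with $I_\gamma$ near the origin satisfies $|P|\ge(2^k-1)/k$.*
2. *If $\varphi$ is not algebraic, every extended program $P$ that agrees with $I_\gamma$ near the origin satisfies $|P|\ge(2^k-1)/2$.*

Algorithm 1 evaluates this function with $O(k)$ operations and at most two calls to $\varphi$. By Equation (1), the first bound is optimal up to a factor $O(k)$, and the second up to a constant factor.

The same method applies to standard functions. Let $g$ be a function on the subsets of $[n]$ with $g(\emptyset)=0$. Its *Lovász extension* [15] is
$$\hat g(x)=\sum_{i=1}^n(x_{\pi(i)}-x_{\pi(i+1)})\,g(\{\pi(1),\dots,\pi(i)\}),$$
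where $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$ and $x_{\pi(n+1)}=0$. It is continuous and is evaluated by sorting and $n$ calls to $g$. Put $\nu(S)=\sum_{i\in S}2^{i-1}$.

**Corollary 1.**

1. *For $g(S)=\sqrt{\nu(S)}$, every program for $\hat g$ has size $\Omega(2^n/n^2)$. Every ReLU network for $\hat g$, with arbitrary real weights and depth, has $\Omega(2^{n/2}/n)$ neurons.*
2. *For $g_a(S)=\log(1+\sum_{i\in S}a_i)$, every extended program for $(x,a)\mapsto\hat g_a(x)$ on $\mathbb R^n\times(0,\infty)^n$ has size at least $(2^n-1)/2$.*

Both set functions are submodular, so both extensions are convex in $x$. The first extension is piecewise linear and can be evaluated to any requested number of bits in polynomial time. It therefore gives an example of the kind sought in [7] if irrational slopes and this notion of evaluation are admitted. For $x\ge0$, the second is twice the maximum weighted sum rate of a real Gaussian multiple-access channel [16].

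### 3.3. Rational Pieces

For $U\in\mathbb Z[t]$, let $\tau(U)$ be the least number of operations $+,-,\times$ that produce $U$ from $1$ and $t$. The $\tau$-conjecture [17] asserts that a non-zero $U$ has at most $(1+\tau(U))^C$ integer roots, for an absolute constant $C$.

**Theorem 2.** *Let $\gamma_j=1/(t+j)$ for $j\in[2^k-1]$, where $t$ is a third input. Suppose that an arithmetic ReLU program with division, of length $s$, computes $I_\gamma(x,y)$ near $(x,y,t)=(0,0,1)$. Then some non-zero $U\in\mathbb Z[t]$ with $\tau(U)\le4s+1$ has at least $2^k-1$ integer roots. Hence, the $\tau$-conjecture implies $s=2^{\Omega(k)}$.*

### 3.4. Polynomial Pieces

**Assumption 1.** *The function $F:\mathbb R^n\to\mathbb R$ is continuous and has a controller of size $T$. Each piece is described as the $(1,1)$ entry of a product $A_1(x)\cdots A_L(x)$ of $W\times W$ matrices whose entries are affine forms with integer coefficients.*

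Lists of monomials, arithmetic formulas, and determinants can be put in this form at polynomial cost [18].

**Theorem 3.** *Under Assumption 1, an arithmetic ReLU program of length $T^{O(1)}$ computes $F$ exactly on all of $\mathbb R^n$. It can be constructed from the controller in deterministic polynomial time.*

In an arithmetic circuit, variables and constants have *formal degree* one. A sum takes the maximum of the formal degrees of its arguments, and a product adds them.

**Corollary 2.** *Suppose that $F$ is continuous and has a controller of size $T$ whose pieces are $(+,\times)$ circuits with integer constants and formal degree at most $d$. Then $F$ has an arithmetic ReLU program of length $T^{O(\log 2d)}$.*

## 4. Proof of Theorem 1

### 4.1. Additional Notations

Let $\mathbb D_s=\{u\in\mathbb C:|u|<s\}$. Let $\mathcal M_s$ be the field of meromorphic functions on $\mathbb D_s$, regarded as a subfield of the meromorphic germs at zero. Thus, $\mathcal M_s$ shrinks as $s$ grows. Put
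$$\varrho(u)=\frac{u^2}{1+u},\qquad \iota(u)=-\frac{u}{1+u}.$$
The involution $\iota$ fixes zero and satisfies $\varrho\circ\iota=\varrho$. Since $\varrho$ has degree two, the fixed field of $\iota$ in $\mathbb C(u)$ is $\mathbb C(\varrho)$.

### 4.2. Technical Lemmas

**Lemma 1.** *If $\varphi$ is not rational, then $\psi_c\notin\mathcal M_3$ for every $c\in J$. If $\varphi$ is not algebraic, then $\psi_c$ is not algebraic over $\mathcal M_3$ for all but countably many $c\in J$.*

**Proof of Lemma 1.** We first claim that any $A\in\mathcal M_3$ with $A\circ\iota=A$ near zero is rational. Since $\iota(u)+1=1/(1+u)$, the map $\iota$ sends the complement of $\mathbb D_3$ into $\{|u+1|\le1/2\}$. Hence, $\mathbb D_3$ and $\iota(\mathbb D_3)$ cover the Riemann sphere. Their intersection is the complement of two disjoint closed discs, so it is connected, and it contains zero. By the identity theorem, $A$ and $A\circ\iota$ glue to a meromorphic function on the sphere. This proves the claim.

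If $\psi_c\in\mathcal M_3$, the claim shows that $\psi_c$ is rational and $\iota$-invariant. It is then a rational function of $\varrho$, so $\varphi$ is rational.

For the second statement, consider the Riemann surface of all continuations of $\varphi$, completed by its poles and algebraic branch points. It is second countable by the Poincaré–Volterra theorem [19]. Hence, only countably many $c$ lie under a branch point. Take any other $c\in J$, and suppose that $\psi_c$ has a monic minimal polynomial over $\mathcal M_3$.

The roots of an irreducible polynomial over $\mathcal M_3$ form a connected branched cover of $\mathbb D_3$ [19, §8]. Therefore, each root near zero is a convergent Puiseux series of the form $\tilde\varphi(c+\varrho(u))$, where $\tilde\varphi$ is a continuation of $\varphi$. As $u$ is a Puiseux series in $\varrho(u)$, the function $\tilde\varphi$ has at worst an algebraic singularity at $c$. By the choice of $c$, it is meromorphic there.

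All roots are thus $\iota$-invariant, and so are the coefficients of the minimal polynomial. By the claim, these coefficients lie in $\mathbb C(\varrho)$. Hence, $\varphi$ is algebraic. □

**Lemma 2.** *Let $\psi$ be holomorphic on $\mathbb D_\varepsilon$ and real on $(-\varepsilon,\varepsilon)$. For all but countably many $t\in(0,\varepsilon)$, the following hold for all $N\ge2$ with $\gamma_j=\psi(jt/N)$.*

1. *If $\psi\notin\mathcal M_3$, the products $\prod_{j\in A}\gamma_j$, $A\subseteq[N-1]$, are linearly independent over $\mathbb Q$.*
2. *If $\psi$ is not algebraic over $\mathcal M_3$, then $\gamma_1,\dots,\gamma_{N-1}$ are algebraically independent over $\mathbb Q(t)$.*

**Proof of Lemma 2.** Write $\psi_j(u)=\psi(ju)$. In the first case, let $\rho$ be the supremum of the radii $s$ with $\psi\in\mathcal M_s$. Then $0<\rho\le3$. Given $j\ge1$, choose $s$ with $(j-1)s<\rho<js$. The germs $\psi_1,\dots,\psi_{j-1}$ lie in $\mathcal M_s$, but $\psi_j$ does not. Consequently, a relation $A+B\psi_j=0$ with $A,B\in\mathbb C[\psi_1,\dots,\psi_{j-1}]$ forces $A=B=0$. By induction, the subset products of the $\psi_j$ are linearly independent over $\mathbb C$.

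In the second case, let $\rho$ be the supremum of the radii $s$ for which $\psi$ is algebraic over $\mathcal M_s$. With $s$ chosen as before, $\psi_1,\dots,\psi_{j-1}$ are algebraic over $\mathcal M_s$, but $\psi_j$ is not. Hence, $\psi_j$ is transcendental over $\mathbb C(u,\psi_1,\dots,\psi_{j-1})$.

In either case, there are countably many possible non-trivial relations with rational coefficients. Each defines a non-zero analytic function of $t$, which has countably many zeros. □

### 4.3. Key Lemmas

**Lemma 3.** *Let an extended program $P$ compute $f$ near $w$. There are a list $\xi$ of at most $|P|$ real numbers and a field $\mathbb K$ of transcendence degree at most $2|P|$ over $\mathbb Q(w)$ with the following properties. Whenever $\delta\in\mathbb Z^n$ and $f'(w;\delta)$ exists, it lies in $\mathbb K$. If $P$ has no free primitives, it is a multilinear polynomial in $\xi$ with integer coefficients.*

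**Proof of Lemma 3.** For each charged $F_i$ and each $p$ with $v_{pa(i)}(w)\in\mathrm{cl}(\mathcal X_{i,p})$, put the $d_i$ entries of $\nabla f_{i,p}(v_{pa(i)}(w))$ into $\xi$. Let $\mathbb K$ consist of the real numbers algebraic over the field generated by $w$, $\xi$, and the values $v_i(w)$ of the charged primitives. This field is real closed and satisfies the stated bound.

Fix $\delta$. There is a sequence $h\downarrow0$ along which every charged primitive uses a fixed piece $p_i$ at the input $w+h\delta$. We show inductively that
$$dv_i=\lim\frac{v_i(w+h\delta)-v_i(w)}h$$
exists along this sequence and that $v_i(w),dv_i\in\mathbb K$. For an input, $dv_i=\delta_i$.

For a charged primitive, continuity gives $v_{pa(i)}(w)\in\mathrm{cl}(\mathcal X_{i,p_i})$ and $v_i(w)=f_{i,p_i}(v_{pa(i)}(w))$. Therefore,
$$dv_i=\big\langle\nabla f_{i,p_i}(v_{pa(i)}(w)),\,dv_{pa(i)}\big\rangle\in\mathbb K. \tag{2}$$

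For a free primitive, the difference quotient along $dv_{pa(i)}$ is a bounded semialgebraic function of $h$, so it has a limit. By the Lipschitz property, this limit is $dv_i$. Both $F_i$ and its directional derivative are semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg principle [20], they map points with coordinates in $\mathbb K$ into $\mathbb K$. This completes the induction.

Without free primitives, Equation (2) multiplies earlier expressions by entries of $\xi$ that have not yet been used. This proves multilinearity. □

**Lemma 4.** *Let a program $P$ compute $f$ near $w$. Suppose that $M\ge1$ directional derivatives of $f$ at $w$, along integer vectors, have $2^M$ subset products that are linearly independent over $\mathbb Q$. Then $|P|\ge M/\log_2(M+1)$.*

**Proof of Lemma 4.** By Lemma 3, each product is an integer polynomial in $\xi$ of degree at most $M$ in each variable. The monomials of this kind span a $\mathbb Q$-vector space of dimension at most $(M+1)^{|P|}$. Hence, $2^M\le(M+1)^{|P|}$. □

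### 4.4. Proofs of Theorem 1 and Corollary 1

By Equation (1), each $\gamma_j$ is a directional derivative of $I_\gamma$ at zero along an integer vector. Choose $c$ and $t$ by Lemmas 1 and 2. Lemma 4 with $M=2^k-1$ gives the first part of Theorem 1. For the second, $\mathbb K$ contains $2^k-1$ algebraically independent numbers, so $2|P|\ge2^k-1$. □

For Corollary 1, note that $\hat g'(0;\mathbf 1_S)=g(S)$, where $\mathbf 1_S$ is the indicator vector of $S$. In the first part, these derivatives include the square roots of all $M=\Omega(2^n/n)$ primes below $2^n$. Their subset products are linearly independent over $\mathbb Q$ [21], so Lemma 4 gives $|P|\ge M/n$. A network with $s$ neurons is a program of size at most $2(s+1)(n+s)$, which gives the bound on $s$.

In the second part, $\log(1+u)$ has infinitely many branches around $u=-1$, so it is not algebraic over $\mathcal M_3$. Choose $t$ by Lemma 2, and put $a_i=2^{i-1-n}t$. The directional derivatives at $w=(0,a)$ include $\log(1+jt/2^n)$ for all $j\in[2^n-1]$. These are algebraically independent over $\mathbb Q(w)=\mathbb Q(t)$, and Lemma 3 applies. □

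## 5. Proof of Theorem 2

Choose a transcendental number $t_0$ near one, and evaluate the program at $w=(0,0,t_0)$. Represent each intermediate value as $A(t_0)/B(t_0)$ with $A,B\in\mathbb Z[t]$. For sums and differences, products, and quotients, use the pairs
$$(AB'\pm A'B,\ BB'),\qquad(AA',\ BB'),\qquad(AB',\ BA'),$$
respectively. A ReLU either copies its argument or returns zero.

Let $U$ be the product of the numerators $A'$ of all divisors. Then $U(t_0)\ne0$. Each operation of the program costs at most four polynomial operations, including the update of $U$. One more produces zero, so $\tau(U)\le4s+1$.

Let $\mathcal R=\mathbb Z[t_0,1/U(t_0)]$. Inductively, every $B(t_0)$ is a unit of $\mathcal R$. Thus, all intermediate values lie in $\mathcal R$, and all divisors are units. The entries of $\xi$ in Lemma 3 are $0$, $\pm1$, intermediate values, or numbers $1/v'$ and $-v/v'^2$ with $v'$ a divisor. They all lie in $\mathcal R$.

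Taking $\delta=(j,1,0)$ gives $1/(t_0+j)\in\mathcal R$. Since $t_0$ is transcendental, $t+j$ divides a power of $U$. Hence, $U(-j)=0$ for every $j\in[2^k-1]$. □

## 6. Proof of Theorem 3

We first homogenize. Add an input $x_0$, and consider the function equal to $x_0^{L+1}F(x/x_0)$ for $x_0>0$ and to zero otherwise. It is continuous because its finitely many pieces are polynomials divisible by $x_0$. It has a controller of polynomial size, and setting $x_0=1$ recovers $F$.

After renaming $n$ and $L$, we may therefore assume that all tests have the form $\langle a,x\rangle>0$ and that all matrix entries are linear forms. In particular, every piece vanishes at zero.

### 6.1. Technical Claims

**Lemma 5** (Proposition 1.39 in [22])**.** *Given $\alpha\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $z\in\mathbb Z^n$ and $q\in\mathbb Z$ with $\|q\alpha-z\|\le\varepsilon$ and $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$.*

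**Lemma 6.** *Given integer vectors spanning $S\subseteq\mathbb R^n$, one can find in polynomial time an integer matrix $R$ with $R^2=R$ and $\ker R=S$.*

**Proof of Lemma 6.** The normal form algorithm of [23] gives a unimodular matrix $V$ that maps $S$ onto the span of the first $\dim S$ coordinate vectors. Take $R=V^{-1}\mathrm{diag}(0,\dots,0,1,\dots,1)V$, with $\dim S$ zeros. □

### 6.2. Additional Notations

Let $B\ge1$ be an integer bounding the absolute values of all coefficients. Put $H=nB$, so every test vector satisfies $\|a\|_1\le H$. Put $Q=2^{n^2}(4H)^n$. Let $K\ge1$ be an integer bounding $\|R\|$ when Lemma 6 is applied to at most $n$ vectors of norm at most $Q$. Finally, set
$$b=\lceil\log_2(16nHKQ)\rceil,\qquad G=2^{b+1}K,\qquad\Theta=nG^n.$$
All these integers can be chosen with $T^{O(1)}$ bits.

Given integer vectors $z_1,\dots,z_i$ of norm at most $Q$, let $S_i$ be their span and $R_i$ the matrix from Lemma 6, with $S_0=\{0\}$ and $R_0=I$. We say that $u$ *follows* $z_1,\dots,z_i$ if, for every test vector $a\not\perp S_i$, the number $\langle a,u\rangle$ is non-zero and has the sign of the first non-zero $\langle a,z_j\rangle$. The vector
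$$u_i=\sum_{j=1}^i(2HQ)^{i-j}z_j$$
follows $z_1,\dots,z_i$, because each $\langle a,z_j\rangle$ is an integer of absolute value at most $HQ$. We write $f_u$ for the polynomial piece selected at the input $u$.

### 6.3. Technical Lemmas

**Lemma 7.** *If $u$ and $u'$ both follow $z_1,\dots,z_i$, then $f_u=f_{u'}$ on $S_i$.*

**Proof of Lemma 7.** Let $\mathcal O$ be the set of points of $S_i$ that follow $z_1,\dots,z_i$. It is open in $S_i$ and contains $u_i$. For $y\in\mathcal O$ and $h>0$, every test has the same result at $y+hu$ as at $u$. Hence, $F(y+hu)=f_u(y+hu)$, and continuity gives $F(y)=f_u(y)$. The same holds for $u'$. The two polynomials agree on $\mathcal O$, and therefore on $S_i$. □

**Lemma 8.** *Suppose that $x$ follows $z_1,\dots,z_{i-1}$. Let $r=R_{i-1}x$ and $\mu=\|r\|>0$, and let $\zeta\in\mathbb Z^n$ satisfy*
$$\|\zeta-2^br/\mu\|\le2. \tag{3}$$
*From $\zeta,z_1,\dots,z_{i-1}$, one can compute in polynomial time $z_i\in\mathbb Z^n\setminus S_{i-1}$ such that $\|z_i\|\le Q$ and $x$ follows $z_1,\dots,z_i$.*

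**Proof of Lemma 8.** Let $\Pi$ be the rational orthogonal projector onto $S_{i-1}^\perp$. Since $R_{i-1}\Pi r=r$, we have $\|\Pi r\|\ge\mu/K$. Put $\alpha'=\Pi\zeta/2^b$ and $\lambda=\|\alpha'\|$. Then
$$\|\alpha'-\Pi r/\mu\|\le n2^{1-b},\qquad\lambda\ge\frac1{2K}.$$

Apply Lemma 5 to $\alpha=\alpha'/\lambda$ with $\varepsilon=1/(4H)$, obtaining $z_i$ and $q\le Q$. Since $\|\alpha\|=1$, we have $\|z_i\|\le Q$ and $\langle z_i,\alpha\rangle\ge1-n/(4H)>0$. As $\alpha\perp S_{i-1}$, it follows that $z_i\notin S_{i-1}$.

For a test vector $a\perp S_{i-1}$, we have $\langle a,x\rangle=\langle a,\Pi r\rangle$. Thus,
$$\Big|\langle a,z_i\rangle-\frac q{\lambda\mu}\langle a,x\rangle\Big|\le H\Big(\frac1{4H}+2KQn2^{1-b}\Big)\le\frac12.$$
Whenever the integer $\langle a,z_i\rangle$ is non-zero, $\langle a,x\rangle$ therefore has the same sign. □

**Lemma 9.** *For every $x\in\mathbb R^n$, there are $\theta_1,\dots,\theta_n\ge0$ such that, for every non-zero $a\in\mathbb Z^n$ with $\|a\|_1\le G$, the number $|\langle a,x\rangle|$ lies in some interval $[\theta_j,\Theta\theta_j]$.*

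**Proof of Lemma 9.** Among these vectors, choose $a_j$ outside the span of $a_1,\dots,a_{j-1}$ so as to minimize $\theta_j=|\langle a_j,x\rangle|$. Then $\theta_1\le\dots\le\theta_n$. Expand $a$ in this basis, and let $j$ be the last index with a non-zero coefficient. Minimality gives $|\langle a,x\rangle|\ge\theta_j$. By Cramer's rule and Hadamard's inequality, each coefficient has absolute value at most $G^n$. Hence, $|\langle a,x\rangle|\le nG^n\theta_j$. □

### 6.4. Key Lemmas

Fix an integer $E\ge1$. A *comparison* of $\sigma$ at scale $\mu>0$ returns $0$ if $E\sigma\le\mu$, returns $1$ if $E\sigma\ge2\mu$, and *fails* otherwise.

We round a number $r\in[-\mu,\mu]$ as follows. Start with $\zeta=-2^b$. For $l=b,\dots,0$, compare
$$\sigma=2^br-(\zeta+2^l)\mu, \tag{4}$$
and add $2^l$ to $\zeta$ if the result is $1$. If no comparison fails, induction shows that $\zeta\le2^br/\mu\le\zeta+2^l+1$ after step $l$. Coordinatewise rounding therefore gives Equation (3).

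**Algorithm 2** Evaluation of $F$ with parameter $E$

1. **Input:** $x\in\mathbb R^n$. **Initialize:** $r_0=x$
2. **for** $i=1,\dots,n$ **do**
   - Set $\mu_i=\|r_{i-1}\|$.
   - If $\mu_i=0$, set $z_i=0$. Otherwise, round $r_{i-1}$ at scale $\mu_i$ and compute $z_i$ by Lemma 8.
   - Compute $R_i$ and $u_i$, and run the controller at $u_i$ to obtain $f_{u_i}$.
   - Set $r_i=R_ir_{i-1}$ and $\Delta_i=f_{u_i}(x-r_i)-f_{u_i}(x-r_{i-1})$.
3. **return** $\Delta_1+\dots+\Delta_n$

**Lemma 10.** *If no comparison fails, Algorithm 2 returns $F(x)$.*

**Proof of Lemma 10.** By induction, $r_i=R_ix$, the point $x-r_i$ lies in $S_i$, and $x$ follows $z_1,\dots,z_i$. The dimension of $S_i$ increases whenever $r_{i-1}\ne0$, so $r_n=0$. Both arguments in $\Delta_i$ lie in $S_i$, where $f_{u_i}=f_x$ by Lemma 7. The sum therefore telescopes to $f_x(x)-f_x(0)=F(x)$. □

**Lemma 11.** *For each $x$, a comparison fails for at most $n^2$ of the parameters $E=(2\Theta^2)^e$, $e\ge1$.*

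**Proof of Lemma 11.** Consider the first failure of a run. At that time, $r_{i-1}=R_{i-1}x$ with $\|R_{i-1}\|\le K$, and $|\zeta+2^l|\le2^b$ in Equation (4). Hence, both $\mu_i$ and $\sigma$ have the form $\langle a,x\rangle$ with $a\in\mathbb Z^n$ and $\|a\|_1\le G$.

Failure means $\mu_i<E\sigma<2\mu_i$, so both numbers are positive. By Lemma 9,
$$\frac{\theta_j}{\Theta\theta_{j'}}<E<\frac{2\Theta\theta_j}{\theta_{j'}}$$
for some $j,j'$ with $\theta_j,\theta_{j'}>0$. There are at most $n^2$ such intervals, and they depend only on $x$. Each contains at most one power of $2\Theta^2$. □

**Lemma 12.** *For each $E$, one can construct, in time polynomial in $T$ and $\log E$, an arithmetic ReLU program that returns the result of Algorithm 2 at every input where no comparison fails.*

**Proof of Lemma 12.** Max, min, and the norm can be expressed by ReLU, and integer constants are built from $1$ by doubling and adding. In stage $i$, write $\mu=\mu_i$ and represent each bit $\beta$ by $\beta\mu$.

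*Boolean computations.* AND is the minimum, and NOT is subtraction from $\mu$. A successful comparison is represented by $\min\{\mu,\mathrm{ReLU}(E\sigma-\mu)\}$. Its argument in Equation (4) is a fixed integer combination of $r$, $\mu$, and represented bits. The computation of $z_i$, $R_i$, and the coefficients of the matrices of $f_{u_i}$ takes polynomial time on integer data, so it can be carried out by a Boolean circuit in this representation. Since $\mu_{i+1}\le K\mu_i$, bits pass to the next stage through
$$\beta\mu_{i+1}=\min\{\mu_{i+1},K\beta\mu_i\}.$$

*Multiplication by represented integers.* If $|y|\le\Lambda\mu$ for an available number $\Lambda\ge0$, then
$$\beta y=\max\{-\Lambda\beta\mu,\ \min\{y,\Lambda\beta\mu\}\}. \tag{5}$$
Summing over the bits of a two's complement representation multiplies $y$ by a represented integer. Taking $\Lambda=1$ computes $r_i=R_ir_{i-1}$.

*The increments.* Put $y=x-r_i$ and $y'=x-r_{i-1}$, so that $\|y-y'\|\le(K+1)\mu$. By linearity of the matrix entries,
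$$\Delta_i=\sum_{l=1}^L\Big(A_1(y)\cdots A_{l-1}(y)\,A_l(y-y')\,A_{l+1}(y')\cdots A_L(y')\Big)_{1,1}.$$
Evaluate each product from its small factor $A_l(y-y')$ outward, multiplying by one matrix at a time. Each entry of the small factor is a sum of represented integers times coordinates of $y-y'$. Each later entry is a sum of terms $c\cdot(y_jZ)$ or $c\cdot(y'_jZ)$, where $c$ is a represented integer and $Z$ is an entry already computed.

Put $Y=1+\|y\|+\|y'\|$. The entries of the small factor are at most $nB(K+1)\mu$ in absolute value, and each matrix multiplication enlarges this bound by a factor of at most $WnBY$. Thus, Equation (5) applies throughout with $\Lambda=(K+1)(WnBY)^L$, which the program can compute.

Finally, if $\mu_i=0$, all represented bits vanish. Equation (5) then gives $r_i=0$ and $\Delta_i=0$, as required. □

### 6.5. Proofs of Theorem 3 and Corollary 2

Apply Lemma 12 with $E=(2\Theta^2)^e$ for $e=1,\dots,2n^2+1$. By Lemmas 10 and 11, a strict majority of the resulting programs return $F(x)$ at every $x$. Their median, computed by a sorting network, is therefore $F(x)$. Each $E$ has $T^{O(1)}$ bits, so the construction takes polynomial time. □

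For Corollary 2, we recall the standard conversion of a circuit into a matrix product (cf. [18]). Make a vertex for each gate feeding the output, and add a source. Join the source to each leaf by an edge labeled with that leaf. Join both children to a sum gate by edges labeled $1$. Join a child of largest formal degree to a product gate by an edge labeled with the other child's polynomial. The value of each gate is the sum, over paths from the source, of the products of the labels.

The child used as a label has formal degree at most $d/2$. Replace each such edge by a recursively constructed graph for its label. The result has at most $2T^{1+\log_2d}$ edges, all with affine labels. After adding a loop labeled $1$ at the output, the polynomial is an entry of a power of the weighted adjacency matrix. Constant permutation matrices move this entry to position $(1,1)$.

This conversion takes time $T^{O(\log2d)}$. We append it to the controller and apply Theorem 3. □

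## 7. Conclusions

We showed that linear branches can be exponentially more efficient than compositions of small continuous piecewise smooth primitives once they control arithmetic and any non-rational analytic function. With integer tests and integer polynomial pieces given as matrix products, they can be removed at polynomial cost.

The classification is not complete. Our exponential bound for rational pieces depends on the $\tau$-conjecture and covers only arithmetic ReLU programs with division. We do not know whether the bound in Corollary 2 can be made polynomial, or whether polynomial pieces of exponential degree force a superpolynomial cost.

## References

1. Park, S. Efficient automatic subdifferentiation for programs with linear branches. *Mathematics* **2023**, *11*, 4858.
2. Kakade, S.M.; Lee, J.D. Provably correct automatic subdifferentiation for qualified programs. In Proceedings of NeurIPS, 2018; arXiv:1809.08530.
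3. Griewank, A. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* **2013**, *28*, 1139–1178.
4. Khan, K.A.; Barton, P.I. Evaluating an element of the Clarke generalized Jacobian of a composite piecewise differentiable function. *ACM Trans. Math. Softw.* **2013**, *39*, 23.
5. Bolte, J.; Boustany, R.; Pauwels, E.; Pesquet-Popescu, B. On the complexity of nonsmooth automatic differentiation. *arXiv* **2022**, arXiv:2206.01730.
6. Hertrich, C.; Sering, L. ReLU neural networks of polynomial size for exact maximum flow computation. *arXiv* **2021**, arXiv:2102.06635.
7. Hertrich, C.; Loho, G. Neural networks and (virtual) extended formulations. *arXiv* **2024**, arXiv:2411.03006.
8. Virtual extended formulations from efficient optimization. *arXiv* **2026**, arXiv:2612.21167.
9. Black, A.E.; Hertrich, C.; Kober, S.; Loho, G. Two linear programs are better than one. *arXiv* **2026**, arXiv:2610.15909.
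10. Lai, Z.; Lim, L.-H. Pierce–Birkhoff conjecture is true for splines. *arXiv* **2025**, arXiv:2507.07976.
11. Shoup, V.; Smolensky, R. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complex.* **1997**, *6*, 301–311.
12. Fiorini, S.; Rothvoß, T.; Tiwary, H.R. Extended formulations for polygons. *Discrete Comput. Geom.* **2012**, *48*, 658–668.
13. Frank, A.; Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **1987**, *7*, 49–65.
14. Fearnley, J.; Goldberg, P.; Hollender, A.; Savani, R. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* **2023**, *70*, 7.
15. Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*; Springer, 1983; pp. 235–257.
16. Tse, D.N.C.; Hanly, S.V. Multiaccess fading channels, Part I. *IEEE Trans. Inf. Theory* **1998**, *44*, 2796–2815.
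17. Shub, M.; Smale, S. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.* **1995**, *81*, 47–54.
18. Malod, G.; Portier, N. Characterizing Valiant's algebraic complexity classes. *J. Complex.* **2008**, *24*, 16–38.
19. Forster, O. *Lectures on Riemann Surfaces*; Springer, 1981.
20. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer, 1998.
21. Besicovitch, A.S. On the linear independence of fractional powers of integers. *J. Lond. Math. Soc.* **1940**, *15*, 3–6.
22. Lenstra, A.K.; Lenstra, H.W.; Lovász, L. Factoring polynomials with rational coefficients. *Math. Ann.* **1982**, *261*, 515–534.
23. Kannan, R.; Bachem, A. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* **1979**, *8*, 499–507.
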